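\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\proofend}{\hfill$\Box$\medskip}

\begin{document}
\title{Randomised Majority Agreement in~a~Network~with~Small~Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask with what probability a strict majority of $n$ processors can agree on one of $k$ values,
for fixed $k \geq 3$,
when all components of the network have size $o(n)$
and a unanimous input must always win.
Without shared randomness, the best worst-case probability tends to $0$.
With it, the probability tends to $\frac{6}{7}$ in the ternary case.
For general $k$,
it tends to $\frac{k+3}{2k+1}$ if all components are much smaller than $n^{1/5}$,
and to $\frac{4k+6}{7k}$ if all are much larger than $n^{1/3}$.
For $k \geq 4$ and components of equal size,
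we show that it jumps as this size passes $n^{1/3}$.
\end{abstract}

\section{Introduction}

Suppose that a network has broken into many small pieces,
and that its processors must still choose one of $k$ values.
Unanimous agreement \cite{Pease} and almost-everywhere agreement \cite{Dwork} are then out of reach,
and so Dowden \cite{Dowden} asked only for a strict majority.
He gave a protocol for networks with a large component,
but his impossibility theorem shows that for $k \geq 3$
no deterministic protocol works if every component holds at most a quarter of the processors.
A familiar response to such a theorem is to toss coins \cite{BenOr,Rabin}.
In this paper,
we ask how likely majority agreement can be made.

Let $G$ be a network of $n$ processors,
whose largest component has size $h$ and whose smallest has size $g$.
Inputs and outputs are taken from $\{1,\ldots,k\}$.
As in \cite{Dowden},
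the processors know the network and may communicate freely within components,
so a \emph{deterministic protocol} makes each output a function of the inputs in the same component.
A value \emph{wins} if more than $\frac{n}{2}$ processors output it,
and the protocol \emph{fails} if no value wins.
The protocol is \emph{valid} if $c$ wins whenever all inputs equal $c$.

A \emph{randomised protocol} is a probability distribution on valid deterministic protocols.
Thus, the processors share random bits that are independent of the inputs
(drawn before the network broke up, say),
and a unanimous input wins with certainty.
We write $p_k(G)$ for the largest $p$ such that some randomised protocol
produces a winner with probability at least $p$ on every input.

Exact probabilities of this sort are known for some other agreement problems.
The closest in spirit is due to Graham and Yao \cite{Graham},
who obtained the value $\frac{\sqrt{5}-1}{2}$ for Byzantine agreement among three processors, one of them faulty.
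The convention that validity is certain while agreement may fail is also used for
randomised coordinated attack \cite{Varghese},
for conciliators \cite{Aspnes},
and for consensus with stochastic broadcast \cite{Stochastic}.
Other work on disconnected networks \cite{Chlebus,Local} asks for agreement only within each component.
For the present problem,
the impossibility theorem of \cite{Dowden} gives $p_k(G)<1$ when $k \geq 3$ and $h \leq \frac{n}{4}$,
and we know of no earlier quantitative bounds.

We shall fix $k \geq 3$ and consider sequences of networks with $n \to \infty$ and $h=o(n)$.
In Theorem~\ref{possible} we construct protocols,
and in Theorem~\ref{impossible} we prove upper bounds.
Together these determine the limit of $p_k(G)$ if $k=3$,
if $h=o(n^{1/5})$,
or if $g/n^{1/3} \to \infty$
(Corollary~\ref{limits}).
For $k \geq 4$ they also reveal a threshold at component size $n^{1/3}$,
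far below the linear size needed for deterministic agreement.
In Theorem~\ref{private},
we show that the success probability drops to $o(1)$ if the components toss their coins independently.

\section{Results}

Throughout, $k \geq 3$ is fixed and $n \to \infty$.
We number the components $1,\ldots,l$ and denote their sizes by $n_1,\ldots,n_l$.

We shall use two standard facts.
The first is the Berry--Esseen theorem \cite[Section XVI.5]{Feller}:
if $X$ has variance $\sigma^2>0$ and is a sum of independent random variables,
each always within $B$ of its mean,
then the distribution function of $(X-\mathbf{E}X)/\sigma$ differs from the standard normal one
by at most an absolute constant times $B/\sigma$.
The second is that a hypergeometric random variable is distributed as a sum of independent Bernoulli variables \cite{Vatutin}.

We begin with the protocols.
If there are essentially only two input values,
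it is enough for the processors to repeat their inputs, with a slight bias to break ties.
If there are more,
it is better for just under half of the processors to vote for a random default value.
We shall choose at random between these two approaches.

\begin{Theorem} \label{possible}
(a) For any sequence of networks, $p_k(G) \geq \frac{k+3}{2k+1}-o(1)$. \\
(b) If $g/n^{1/3} \to \infty$, then $p_k(G) \geq \frac{4k+6}{7k}-o(1)$.
\end{Theorem}
\textbf{Proof}
In all our protocols,
the processors of component $i$ first adopt the input of one designated member as their common \emph{value} $x_i$.
Let $I_a$ be the set of processors with value $a$,
let $t_a=|I_a|/n$,
and let $t_{(1)} \geq t_{(2)} \geq t_{(3)}$ be the three largest of these proportions.

Fix $\epsilon>0$ and an integer $J>1/\epsilon$,
and put $K=2^k$ and $\delta=(8K)^{-J}/(8k)$.
Call an input \emph{narrow} if $t_{(3)} \leq \delta$, and \emph{wide} otherwise.
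We shall construct three randomised protocols whose failure probabilities
exceed the following values by at most $\epsilon+o(1)$, uniformly over the inputs.
Only Protocol C needs the hypothesis of (b).
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccc}
 & \textrm{Protocol A} & \textrm{Protocol B} & \textrm{Protocol C} \\ \hline
\textrm{narrow inputs} & 0 & \frac{k-2}{2k} & \frac{k-2}{2k} \\
\textrm{wide inputs} & 1 & \frac{k-3}{2k} & \frac{k-3}{3k}
\end{array}
\]
This will suffice, since $\epsilon$ is arbitrary.
For (a), we run A with probability $\frac{1}{2k+1}$ and B otherwise,
and both rows then average to $\frac{k-2}{2k+1}$.
For (b), we run A with probability $\frac17$ and C otherwise,
and both rows average to $\frac{3(k-2)}{7k}$.

\medskip\noindent\emph{Protocol A.}
Choose $j$ uniformly from $\{1,\ldots,J\}$,
and put $\eta=(8K)^{-j}$ and $r=\lfloor \eta n \rfloor$.
Choose disjoint sets of processors $D_1,\ldots,D_{k-1}$ with $|D_c|=2^c r$, uniformly at random.
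A processor in $D_c$ outputs the smaller of $c$ and its value,
and every other processor outputs its value.
The sets contain at most $K\eta n \leq \frac{n}{8}$ processors in total,
so the protocol is valid.

Consider a narrow input.
If $t_{(1)}>\frac12+K\eta$, then the most common value certainly wins.
Suppose instead that $t_{(1)} \leq \frac12+\frac{\eta}{8}$,
and let $a<b$ be the two most common values.
Since $t_a+t_b \geq 1-k\delta \geq 1-\frac{\eta}{8}$,
both $t_a$ and $t_b$ are at least $\frac12-\frac{\eta}{4}$.
The value $a$ is output by all of $I_a \setminus \bigcup_{c<a} D_c$ and all of $I_b \cap D_a$.
The total size of these two sets has variance $O(n)$,
and for large $n$ its mean is
\[
t_a\bigl(n-(2^a-2)r\bigr)+t_b 2^a r
\geq \Bigl(\frac12-\frac{\eta}{4}\Bigr)(n+2r)
\geq \Bigl(\frac12+\frac{\eta}{2}\Bigr)n.
\]
Hence, $a$ wins with probability $1-o(1)$.
The only remaining case is $t_{(1)}-\frac12 \in (\frac{\eta}{8},K\eta]$.
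These intervals are disjoint for different $j$,
so this case has probability at most $1/J<\epsilon$.

\medskip\noindent\emph{Protocol B.}
Choose a default value $d$ uniformly from $\{1,\ldots,k\}$.
Independently choose $j$ uniformly from $\{1,\ldots,J\}$,
and put $m=\lceil n^{4^{-j}} \rceil$.
For each $a \neq d$,
independently choose a uniformly random set $S_a$ of $\lfloor \frac n2 \rfloor-m$ processors.
A processor with value $a \neq d$ outputs $d$ if it lies in $S_a$,
and every other processor outputs its value.
This is valid, since $|S_a|<\frac n2$.

Let $s=n(1-t_{(1)})$.
If $s<m$, then the most common value is output at least
$n-s-(\lfloor \frac n2 \rfloor-m)>\frac n2$ times.
For large $n$ the intervals $[m,m^3]$ are disjoint for different $j$,
so $m \leq s \leq m^3$ has probability less than $\epsilon$.
We may therefore fix $j$ with $s>m^3$.

Given $d$, the number of $d$'s in the output is
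$|I_d|+\sum_{a \neq d}|S_a \cap I_a|$,
where the terms of the sum are independent and hypergeometric.
Its mean is at least $\frac n2+\frac12|I_d|-m-1$.
Writing $\alpha=|S_a|/n=\frac12-o(1)$, its variance is
\[
\sigma^2=\alpha(1-\alpha)\frac{n^2}{n-1}\sum_{a \neq d}t_a(1-t_a) \leq s,
\]
because $\sum_a t_a(1-t_a) \leq 2s/n$.
If $d$ is one of the two most common values,
or if the input is wide and $d$ is one of the three most common,
then $|I_d| \geq \delta s$,
and so $d$ wins with probability $1-o(1)$ by Chebyshev's inequality.
For any other $d$,
the displayed sum includes the term $t_{(2)}(1-t_{(2)}) \geq \frac{s}{2kn}$.
Thus $\sigma^2$ has order $s$, and $m+1=o(\sigma)$.
Our two standard facts now show that $d$ wins with probability at least $\frac12-o(1)$.
Averaging over $d$ gives the stated bounds.

\medskip\noindent\emph{Protocol C.}
In Protocol B, a default that nobody holds wins about half of the time.
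Large components will allow us to skew the distribution of its vote,
so that on wide inputs it wins about two thirds of the time or more.

Since $l \leq n/g=o(g^2)$,
we may choose an integer $L$ with $\sqrt{l}=o(L)$ and $L=o(g)$.
Fix constant integers $M$ and $R$ with $\frac1M+3(1-\delta)^R<\epsilon$,
and integers $\beta_i$ with $|\beta_i-\frac{n_i}{2}| \leq 2$ and $\sum_i \beta_i=\lceil \frac n2 \rceil-1$.
Make the following random choices, all independently: \\
(i) a uniform default value $d$; \\
(ii) a uniform bijection $w$ from the values to the weights $R+1,\ldots,(R+1)^k$; \\
(iii) components $j_0,\ldots,j_R$, each equal to $i$ with probability $n_i/n$; \\
(iv) uniform integers $Z_{i,a} \in \{-M,\ldots,M\}$, for each component $i$ and value $a$. \\
Reading $i$ modulo $l$, put
\[
f_i(a)=Z_{i,a}-Z_{i+1,a}+L\,w(a)\sum_{r=1}^{R}\bigl(\mathbf{1}_{j_r=i}-\mathbf{1}_{j_0=i}\bigr).
\]
If component $i$ has value $a \neq d$,
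then $\beta_i+2f_i(a)$ of its processors output $d$ and the rest output $a$.
This is possible for large $n$, since $f_i(a)=O(L)=o(g)$.
A component with value $d$ outputs only $d$.
We have $\sum_i f_i(a)=0$ for every $a$,
so if all the $x_i$ equal $a$ then $a$ is output at least $\lfloor \frac n2 \rfloor+1$ times.
In particular, the protocol is valid.

Now suppose that the $x_i$ are not all equal.
Then $\sum_i f_i(x_i)=W+LY$, where
\[
W=\sum_{i:\,x_i \neq x_{i-1}}\bigl(Z_{i,x_i}-Z_{i,x_{i-1}}\bigr)
\quad\textrm{and}\quad
Y=\sum_{r=1}^{R}w(x_{j_r})-R\,w(x_{j_0}).
\]
The variable $W$ is a non-empty signed sum of distinct $Z$'s.
It is therefore symmetric and equals $0$ with probability at most $\frac1M$.
Its variance is at most $2lM^2$, so $|W|<L$ with probability $1-o(1)$.
Also, $Y$ is bounded by a constant.
The number of $d$'s in the output is
\[
\Bigl\lceil \frac n2 \Bigr\rceil-1+2(W+LY)+\sum_{i:\,x_i=d}\bigl(n_i-\beta_i-2f_i(d)\bigr).
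\]
Each term of the last sum is at least $\frac g3$ for large $n$,
so if $d$ occurs among the $x_i$ then it wins with probability $1-o(1)$.
If it does not occur, then it still wins whenever $W+LY>0$.

Condition on the set $V=\{x_{j_0},\ldots,x_{j_R}\}$ and on $x_{j_0}$.
If $|V|=1$, then $Y=0$, and $W>0$ with probability at least $\frac12-\frac1M$.
If $|V| \geq 2$,
then with probability $1-1/|V|$ the heaviest value in $V$ is not $x_{j_0}$.
Its weight is then at least $(R+1)w(x_{j_0})$, and so $Y \geq 1$.
Hence, $W+LY \leq 0$ has probability at most $\frac12+\epsilon+o(1)$.
On a wide input we have $|V| \geq 3$ with probability at least $1-3(1-\delta)^R$,
and the bound improves to $\frac13+\epsilon+o(1)$.
Finally, $d$ is independent of $W$ and $Y$.
It is absent from the $x_i$ with probability at most $\frac{k-2}{k}$,
and with probability at most $\frac{k-3}{k}$ if the input is wide.
\proofend

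We now turn to the upper bounds.
Parts (a) and (c) match the two bounds of Theorem~\ref{possible},
and part (b) shows that the exponent $\frac13$ there cannot be lowered when $k \geq 4$.

\begin{Theorem} \label{impossible}
(a) If $h=o(n)$, then $p_k(G) \leq \frac{4k+6}{7k}+o(1)$. \\
(b) If $h=o(n^{1/3})$, then $p_k(G) \leq \frac{7k+15}{13k+3}+o(1)$. \\
(c) If $h=o(n^{1/5})$, then $p_k(G) \leq \frac{k+3}{2k+1}+o(1)$.
\end{Theorem}
\textbf{Proof}
Following Yao's method \cite{Yao},
we shall find a distribution on inputs under which every valid deterministic protocol often fails.

\medskip\noindent\emph{Step 1: the distribution.}
In each of our random inputs,
the components independently draw values $x_i$ from a common distribution,
and all processors in component $i$ are given the input $x_i$.
For a triple $T$ of distinct values, the \emph{$T$-input} uses the uniform distribution on $T$.
For distinct $a$ and $b$,
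the \emph{$(a,b)$-input} uses $a$ with probability $\frac35$ and $b$ with probability $\frac25$,
and the \emph{sparse $(a,b)$-input} uses $a$ with probability $1-\rho$ and $b$ with probability $\rho$.
Sparse inputs play no part in (a).
We take $\rho=(hn)^{-1/2}$ in (b) and $\rho=(h^3n)^{-1/4}$ in (c).
In both cases,
\begin{equation} \label{rho}
h=o(\rho n) \quad\textrm{and}\quad \rho h^2=o(1),
\end{equation}
and in (c) we also have $\sqrt{hn}=o(\rho n)$.

Take any sequence of valid deterministic protocols.
Let $y_i^a(c)$ be the number of $c$'s output by component $i$ when all its inputs are $a$,
and put $P_a(c)=\frac1n\sum_i y_i^a(c)$.
By passing to a subsequence,
we may assume that each $P_a(c)$ tends to a limit $Q_a(c)$,
and that the failure probability on each of our random inputs converges.
Let $\phi(T)$ be the limiting failure probability on the $T$-input.
For a pair $e=\{a,b\}$,
let $\psi(e)$ be the average of the limiting failure probabilities on the $(a,b)$-input and the $(b,a)$-input,
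and let $\chi(e)$ be the corresponding average for the two sparse inputs.

Let $(\lambda,\mu)$ be $(\frac49,0)$ in (a), $(\frac13,\frac1{18})$ in (b), and $(0,\frac13)$ in (c).
We shall prove that
\begin{equation} \label{main}
\sum_T \phi(T)+\bigl(2+(k-3)\lambda\bigr)\sum_e \psi(e)+(k-3)\mu\sum_e \chi(e) \geq \binom{k}{3}.
\end{equation}
Suppose that we mix our random inputs in proportion to the coefficients in (\ref{main}).
Since the argument applies within any subsequence,
every valid deterministic protocol then fails with probability at least
\[
\frac{\binom k3}{\binom k3+\bigl(2+(k-3)(\lambda+\mu)\bigr)\binom k2}-o(1)
=\frac{k-2}{k+4+3(k-3)(\lambda+\mu)}-o(1).
\]
By averaging, every randomised protocol fails this often on some fixed input.
Substituting $\lambda+\mu=\frac49$, $\frac7{18}$ and $\frac13$ gives the three parts of the theorem.

\medskip\noindent\emph{Step 2: pairs and triples.}
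Each $Q_a$ is a probability vector, and validity gives $Q_a(a) \geq \frac12$.
Let $N_c(x)=\sum_i y_i^{x_i}(c)$ be the number of $c$'s in the output.
On any of our random inputs, $N_c$ has variance at most $\sum_i n_i^2 \leq hn=o(n^2)$.
Thus, on a $T$-input or an $(a,b)$-input,
$N_c/n$ converges in probability to the corresponding weighted average of $Q_1(c),\ldots,Q_k(c)$.
We call this limit the \emph{share} of $c$.
A value with share less than $\frac12$ wins with probability $o(1)$.
We call the random input \emph{hopeless} if all shares are less than $\frac12$,
and we say that $a$ \emph{defers to} $d \neq a$ if $Q_a(a)=Q_a(d)=\frac12$.

Suppose that $x$ uses only $a$ and $b$,
and let $\bar x$ be obtained by interchanging these two values.
For $d \notin \{a,b\}$, validity gives
\begin{equation} \label{swap}
N_d(x)+N_d(\bar x)=nP_a(d)+nP_b(d)<n,
\end{equation}
so $d$ cannot win on both $x$ and $\bar x$.
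Hence, the probabilities that $d$ wins on the $(a,b)$-input and on the $(b,a)$-input sum to at most $1$.
The same holds for the two sparse inputs.

Call a pair $\{a,b\}$ \emph{bad} if the $(a,b)$-input or the $(b,a)$-input is hopeless,
or if $a$ and $b$ defer to the same value $d$.
In the last case all shares other than that of $d$ are at most $\frac3{10}$,
and (\ref{swap}) applies to $d$.
Thus, every bad pair satisfies $\psi(e) \geq \frac12$.

If the $T$-input is hopeless, then $\phi(T)=1$.
Otherwise, some value has share at least $\frac12$ on it.
We call $T$ \emph{internal} if a member of $T$ has such a share,
and \emph{external} if only a value $d \notin T$ does.
In an external triple all three members must defer to $d$.
It follows that the three pairs in an external triple are bad,
and that each pair lies in at most $k-3$ external triples.
Hence, (\ref{main}) will follow once we show that there are at most $2\sum_e \psi(e)$ internal triples,
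and that every external triple satisfies
\begin{equation} \label{local}
\phi(T)+\sum_{e \subset T}\bigl(\lambda\psi(e)+\mu\chi(e)\bigr) \geq 1.
\end{equation}

\medskip\noindent\emph{Step 3: internal triples.}
We claim that every internal triple can be written as $e \cup \{z\}$, where
\begin{equation} \label{charge}
e \textrm{ is a bad pair} \quad\textrm{and}\quad \sum_{a \in e}Q_a(z) \geq \frac12.
\end{equation}
Let $T=\{a,b,c\}$, where $a$ has share at least $\frac12$ on the $T$-input,
and put $u=Q_b(a)$ and $v=Q_c(a)$.
Then $u,v \leq \frac12$ and $u+v \geq \frac32-Q_a(a) \geq \frac12$.
If $\{b,c\}$ is bad, we may take $z=a$.

Suppose that it is not.
A value outside $\{b,c\}$ can have share at least $\frac12$ on the $(b,c)$-input or the $(c,b)$-input
only if both $b$ and $c$ defer to it.
So on each of these two inputs, $b$ or $c$ has share at least $\frac12$.
However, the share of $b$ on the first and the share of $c$ on the second sum to
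\[
\tfrac35\bigl(Q_b(b)+Q_c(c)\bigr)+\tfrac25\bigl(Q_c(b)+Q_b(c)\bigr)
\leq \tfrac35(2-u-v) \leq \tfrac9{10}.
\]
By symmetry,
we may therefore assume that $c$ has share at least $\frac12$ on the $(b,c)$-input.
This gives
\[
\tfrac12 \leq \tfrac35 Q_b(c)+\tfrac25 Q_c(c)
\leq \tfrac35\bigl(\tfrac12-u\bigr)+\tfrac25(1-v)
\leq \tfrac35 v+\tfrac25(1-v) \leq \tfrac12.
\]
Equality holds throughout,
so $v=\frac12$, $u=0$ and $Q_b(c)=\frac12$, and hence $Q_a(a)=1$.
On the $(b,a)$-input,
the shares of $a$, $b$ and $c$ are then $\frac25$, $\frac3{10}$ and $\frac3{10}$.
This input is hopeless,
so (\ref{charge}) holds with $e=\{a,b\}$ and $z=c$, proving the claim.

Now fix a bad pair $e=\{a,b\}$.
Since $\sum_{z \notin e}(Q_a(z)+Q_b(z)) \leq 1$,
at most two values $z \notin e$ satisfy (\ref{charge}).
If two do, then the vector $Q_a+Q_b$, whose entries sum to $2$,
has four entries that are at least $\frac12$.
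All its entries are then at most $\frac12$,
so the $(a,b)$-input and the $(b,a)$-input are both hopeless, and $\psi(e)=1$.
In either case, $e$ accounts for at most $2\psi(e)$ internal triples, as required.

\medskip\noindent\emph{Step 4: external triples in (a).}
Let $T=\{a,b,c\}$ be external, with all three members deferring to $d$.
On the $T$-input every other value has share at most $\frac16$,
so the probability that $d$ wins tends to $1-\phi(T)$.
Let $x$ be the $T$-input,
and obtain $x'$ and $x''$ by permuting $a,b,c$ cyclically once and twice.
These three inputs have the same distribution, and
\[
N_d(x)+N_d(x')+N_d(x'')=n\bigl(P_a(d)+P_b(d)+P_c(d)\bigr)<\frac{3n}{2}.
\]
Thus, $d$ wins on at most two of them, and $\phi(T) \geq \frac13$.
In (a), the left side of (\ref{local}) is therefore at least $\frac13+3\cdot\frac49\cdot\frac12=1$.

\medskip\noindent\emph{Step 5: external triples in (b) and (c).}
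Keep $T$ and $d$ as in Step 4.
We shall show that a protocol can only achieve $\phi(T)<\frac12$ by failing on the sparse inputs.
Let
\[
m=\max_{z \in T}\Bigl(\frac n2-nP_z(d)\Bigr),
\]
noting that all three terms are positive by validity,
and let $\sigma^2 \leq hn$ be the variance of $N_d$ on the $T$-input.
The mean of $N_d$ on this input is at most $\frac n2-\frac m3$.
Hence, $d$ wins with probability at most $9\sigma^2/m^2$ by Chebyshev's inequality,
and (if $\sigma>0$) with probability at most $\frac12+O(h/\sigma)$ by the Berry--Esseen theorem.
Consequently,
\begin{equation} \label{scales}
m=O(\sigma) \textrm{ if } \phi(T)<1,
\qquad\textrm{and}\qquad
\sigma=O(h) \textrm{ if } \phi(T)<\tfrac12.
\end{equation}

Next, suppose that $m=o(\rho n)$, and consider the sparse $(a,b)$-input.
We have $nP_a(a) \leq n-nP_a(d) \leq \frac n2+m$ and $P_a(a)-P_b(a) \to \frac12$, so
\[
\mathbf{E}N_a=nP_a(a)-\rho n\bigl(P_a(a)-P_b(a)\bigr) \leq \frac n2-\Bigl(\frac12-o(1)\Bigr)\rho n.
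\]
The variance of $N_a$ is at most $\rho hn$, which is $o(\rho^2n^2)$ by (\ref{rho}).
Thus, $a$ wins with probability $o(1)$.
So does each value outside $\{a,d\}$, since its expected number of outputs is $o(n)$.
The same argument applies to every ordered pair from $T$.
Hence, if $m=o(\rho n)$,
then a value other than $d$ wins with probability $o(1)$ on all six sparse inputs,
and (\ref{swap}) gives $\chi(e) \geq \frac12$ for all $e \subset T$.

Now suppose that $\phi(T)<\frac12$.
By (\ref{rho}) and (\ref{scales}) we have $m=O(h)=o(\rho n)$,
so the previous paragraph applies.
Call component $i$ \emph{active} if the integers $y_i^a(d)$, $y_i^b(d)$ and $y_i^c(d)$ are not all equal.
Each active component contributes at least $\frac29$ to $\sigma^2$,
so there are only $O(h^2)$ of them.
On the sparse $(a,b)$-input,
the probability that any active component draws $b$ is therefore $O(\rho h^2)=o(1)$.
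If none does, then $N_d=nP_a(d)<\frac n2$.
Thus $d$ also wins with probability $o(1)$.
Again this applies to every ordered pair from $T$,
and so $\chi(e)=1$ for all $e \subset T$.

We can now verify (\ref{local}).
In (b), its left side is at least $\frac12+3\cdot\frac13\cdot\frac12=1$ if $\phi(T) \geq \frac12$,
and at least $\frac13+3(\frac13\cdot\frac12+\frac1{18})=1$ otherwise.
In (c), there is nothing to prove if $\phi(T)=1$,
and the three terms $\frac13\chi(e)$ sum to $1$ if $\phi(T)<\frac12$.
In the remaining case, (\ref{scales}) gives $m=O(\sqrt{hn})=o(\rho n)$.
Then $\chi(e) \geq \frac12$ for all $e \subset T$,
and the left side is at least $\frac12+3\cdot\frac13\cdot\frac12=1$.
\proofend

The three bounds in Theorem~\ref{impossible} all equal $\frac67$ when $k=3$.
Combining the two theorems, we thus obtain the following limits.

\begin{Corollary} \label{limits}
Let $k \geq 3$ be fixed, and suppose that $n \to \infty$ and $h=o(n)$. \\
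(a) If $k=3$, then $p_k(G) \to \frac67$. \\
(b) If $h=o(n^{1/5})$, then $p_k(G) \to \frac{k+3}{2k+1}$. \\
(c) If $g/n^{1/3} \to \infty$, then $p_k(G) \to \frac{4k+6}{7k}$.
\end{Corollary}

Suppose that $k \geq 4$ and that all components have the same size $h=o(n)$.
While $h=o(n^{1/5})$,
the processors do asymptotically no better than if they could not communicate at all.
Between $h=o(n^{1/3})$ and $h/n^{1/3} \to \infty$,
the optimal probability rises by at least
\[
\frac{4k+6}{7k}-\frac{7k+15}{13k+3}-o(1)=\frac{3(k-2)(k-3)}{7k(13k+3)}-o(1).
\]
After that, the limit does not change for as long as $h$ is sublinear.

Our last result shows that it is essential for the coins to be shared.

\begin{Theorem} \label{private}
Suppose that $h=o(n)$.
For any randomised protocol in which the components choose their rules independently of one another,
there is an input on which the probability of majority agreement is $o(1)$.
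\end{Theorem}
\textbf{Proof}
Let $P_a(c)$ now be the expected proportion of $c$'s in the output when all inputs are $a$,
and pass to limits $Q_a(c)$ as before.
By independence,
$N_c$ still has variance at most $hn$ on each of our random inputs,
so values with share less than $\frac12$ still win with probability $o(1)$.
We are therefore done if any $T$-input or $(a,b)$-input is hopeless.
Otherwise, every triple is internal or external, and so contains a bad pair
(the proof of (\ref{charge}) used only the vectors $Q_a$).
Hence, two values $a$ and $b$ defer to the same value $d$.

Let $r(x)$ be the probability that a value other than $d$ wins on the input $x$.
When $x$ is the $(a,b)$-input, $r(x)+r(\bar x)$ has expectation $o(1)$,
so we may fix an $x$ for which this sum is $o(1)$.
Let $N_d^*(x)$ be the largest value that $N_d(x)$ takes with positive probability.
By independence,
this is the sum of the corresponding maxima for the separate components.
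Since validity is certain,
the argument for (\ref{swap}) gives $N_d^*(x)+N_d^*(\bar x)<n$.
Thus, on one of $x$ and $\bar x$ the value $d$ never wins,
and this is the required input.
\proofend

\section{Concluding Remarks}

We have seen that, when all components are sublinear,
a shared coin raises the best probability of majority agreement from $o(1)$ to more than $\frac12$,
but leaves it bounded away from $1$.
In the ternary case the limit is $\frac67$ for all such networks.
For larger $k$ it depends on the component sizes,
and its extreme values are $\frac{k+3}{2k+1}$ and $\frac{4k+6}{7k}$.

One could also allow validity to fail, counting this as one more kind of error.
For $k=3$ and $h=o(n)$, the limit then becomes $\frac9{10}$.
For the upper bound,
give weight $\frac1{10}$ to each unanimous input
and weight $\frac7{10}$ to the distribution in the proof of Theorem~\ref{impossible}(a).
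Every deterministic protocol, valid or not, then errs with probability at least $\frac1{10}-o(1)$.
For the lower bound,
use the protocol of Theorem~\ref{possible}(a) with probability $\frac7{10}$.
Otherwise, pick a uniformly random value,
replace it everywhere by the next value modulo $3$,
and run Protocol A on the resulting narrow input.
Up to arbitrarily small terms,
a unanimous input causes an error with probability $\frac3{10}\cdot\frac13$,
and any other input with probability at most $\frac7{10}\cdot\frac17$.

For $k \geq 4$,
we have not determined the limiting behaviour of $p_k(G)$ when the component sizes lie between $n^{1/5}$ and $n^{1/3}$,
or when small and large components occur together.
In particular, we do not know whether the exponent $\frac15$ can be increased.

\end{document}
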